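# Quasi-Monte Carlo methods for hat function mixtures and Hölder densities in rotated coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integration against a probability density on $[0,1]^s$, $s\ge2$, when the integrand has bounded mixed first derivatives in an orthonormal frame that is unknown to the quadrature rule. The worst-case error is averaged over the frame. For densities of Hölder smoothness $\beta\in(0,2]$ we determine the optimal order up to logarithmic factors. It is $N^{-1+(s-1)/(2(s+\beta))}$ for equal weights and $N^{-1+\max\{0,s-1-2\beta\}/(2s)}$ for arbitrary weights. Both improve on the order $N^{-1/2-1/(2s)}$ of classical discrepancy theory. Equal weights therefore cost a power of $N$, and for $\beta<s-1$ they do so even for densities arbitrarily close to the uniform one.

The optimal rules sample mixtures of hat functions by Kronecker sequences in dimension $2s$. For a single hat function they have error nearly $N^{-1}$. In contrast, every digital net transformed by the inversion method has mean discrepancy at least $N^{-3/4-1/(4s)}$, again up to logarithms.

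**Keywords:** Weighted integration, quasi-Monte Carlo, rotated intervals, hat functions, sliced Wasserstein distance

## 1 Introduction

The subject of this paper is the approximation
$$\int_{[0,1]^s}f(x)\,\bar\pi(x)\,dx\approx\sum_{n=0}^{N-1}w_nf(x_n),\tag{1}$$
where $\bar\pi$ is a probability density and $x_n\in[0,1]^s$. A quasi-Monte Carlo (QMC) rule has $w_n=1/N$. If $f$ has bounded mixed first derivatives, then suitable QMC rules have error $N^{-1}$ up to logarithms, whatever the measure [1, 16]. See [19] for a recent lower bound on the power of the logarithm.

Mixed smoothness is tied to the coordinate axes, which matters in the method of Cui, Dick and Pillichshammer [11]. They replace a Hölder density by a mixture of hat functions, sample each hat function by a digital sequence and inversion, and allow the hat functions to live on rotated intervals. With rotations, their error bound [11, Theorem 4] needs all derivatives of $f$ up to order $s$. They point out that rotating may do harm when these derivatives are missing [11, Remark 2]. We ask whether it does, and what the best rule can achieve when the integrand has mixed smoothness only in a rotated frame.

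For the worst rotation the answer is classical. Every probability measure admits $N$ points with discrepancy $O(N^{-1/2-1/(2s)}\sqrt{\log N})$ for all rotated intervals [4, 14], and half-spaces show that the exponent is sharp [2, 8]. For an average rotation and the uniform distribution, one can do much better. Lattices fail in few directions only, and averaged discrepancies of order $N^{-1}$, up to logarithms, were obtained by Beck and Chen [5] and by Chen and Travaglini [9]; see also [7, 18]. Niles-Weed and Shkrob [17] recently applied the construction of [9] to sliced Wasserstein distances. For general Hölder densities we know of no earlier bound for the average rotation with a better exponent than for the worst one.

In Section 3 we show that the harm is real. For a single hat function and any digital net, the inversion method loses a power of $N$ on average over rotations. Section 4 gives a sampling method for hat functions without this loss.

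Sections 5 and 6 contain the main result. For Hölder smoothness $0<\beta\le2$, the optimal mean error is, up to logarithms,
$$N^{-1+\frac{s-1}{2(s+\beta)}}\ \text{ for equal weights},\qquad N^{-1+\frac{\max\{0,\,s-1-2\beta\}}{2s}}\ \text{ for arbitrary weights}.$$
For Lipschitz densities in the plane these orders are $N^{-5/6}$ and $N^{-1}$, compared with the classical $N^{-3/4}$. They are also the optimal orders of approximation by $N$ atoms in the sliced 1-Wasserstein distance. One density realizes both lower bounds for all large $N$.

The lower bound for equal weights rests on the fact that the number of points in a cube is an integer. For this reason the method also separates equal from arbitrary weights for nearly uniform densities, although there we do not find the exact exponent.

## 2 Background

Throughout, $s\ge2$, $0<\beta\le2$, $N\ge2$ and $\mathrm e(u)=\exp(2\pi\mathrm iu)$. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C(\log N)^CB$. The constant may depend on fixed parameters such as $s$, $\beta$, a Hölder norm or the quality parameter of a net. It never depends on $N$, on a grid or on a rotation.

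### 2.1 Function space setting

Put $J=[-\sqrt s,\sqrt s]$. We use the unweighted form of the norm in [11],
$$\|g\|=\sum_{\mathfrak u\subseteq\{1,\dots,s\}}\ \sup_{z\in J^s}\Big|\frac{\partial^{|\mathfrak u|}g}{\partial z_{\mathfrak u}}(z)\Big|,$$
where the derivatives are assumed continuous. For univariate $g$ let $\|g\|_{C^1}=\sup_J|g|+\sup_J|g'|$.

The *error measure* of the rule (1) is $\nu=\sum_nw_n\delta_{x_n}-\bar\pi\,dx$. For a finite signed measure $\nu$ on $[0,1]^s$, an orthogonal matrix $U$ and a unit vector $\theta$, define
$$e_U(\nu)=\sup_{\|g\|\le1}\Big|\int g(U^\top x)\,d\nu\Big|,\qquad D_U(\nu)=\sup_B|\nu(UB)|,\qquad W_\theta(\nu)=\sup_{\|g\|_{C^1}\le1}\Big|\int g(\theta\cdot x)\,d\nu\Big|.$$
Here $B$ runs through all products of $s$ intervals, bounded or not. Thus $e_U$ is the worst-case error and $D_U$ the discrepancy in the frame $U$.

Let $\bar e,\bar D,\bar W$ be the means with respect to the invariant probability measures $dU$ and $d\theta$. Then
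$$\bar W(\nu)\le\bar e(\nu)\lesssim\bar D(\nu).\tag{2}$$
For the first inequality, let $g$ depend on $z_1$ only. The second is the Koksma–Hlawka inequality, obtained by applying the fundamental theorem of calculus to $g$ in each variable. If the weights are non-negative with sum one, then $\bar W$ is equivalent to the sliced 1-Wasserstein distance. We prove the main upper bounds for $\bar D$ and the main lower bounds for $\bar W$, so they hold for all three quantities.

For a function $p$ on $\mathbb R^s$, let $\|p\|_{C^\beta}=\|p\|_\infty+[p]_\beta$ if $\beta\le1$, and $\|p\|_{C^\beta}=\|p\|_\infty+\|\nabla p\|_\infty+[\nabla p]_{\beta-1}$ if $\beta>1$. The brackets denote Hölder constants. The class $\mathcal H_\beta$ consists of the probability densities on $[0,1]^s$ that have a non-negative extension $p$ with $\|p\|_{C^\beta}<\infty$. For $\beta\le1$ every Hölder density has such an extension, and we obtain the class considered in [11].

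### 2.2 Decomposition into ridge functions

Let $\phi\in C_c^\infty(\mathbb R^s)$ be real and let $\hat\phi(\xi)=\int\phi(x)\mathrm e(-\xi\cdot x)\,dx$. Fourier inversion in polar coordinates gives
$$\phi(x)=\int G_\theta(\theta\cdot x)\,d\theta,\qquad G_\theta(u)=c_s\int_{\mathbb R}\hat\phi(\tau\theta)\,|\tau|^{s-1}\mathrm e(\tau u)\,d\tau,\tag{3}$$
where $c_s$ is half the area of the unit sphere. We call the real functions $G_\theta$ the *profiles* of $\phi$. It follows that
$$\Big|\int\phi\,d\nu\Big|\le\int\|G_\theta\|_{C^1}W_\theta(\nu)\,d\theta.\tag{4}$$
If $\theta$ is the first column of $U$, then $|\nu(\{x:\theta\cdot x\le u\})|\le D_U(\nu)$. Integration by parts on $J$ therefore also gives
$$\Big|\int\phi\,d\nu\Big|\lesssim\bar D(\nu)\,\sup_\theta\big(\|G_\theta\|_{L_2}+\|G_\theta'\|_{L_2}\big).\tag{5}$$

### 2.3 Probabilistic inequalities

We need three standard facts; see [6, Chapters 2, 6 and 11], and [13] for the second. The $\epsilon_i$ are independent uniform signs.

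* **Bernstein's maximal inequality.** Suppose that each of $Y_1,\dots,Y_m$ is a sum of independent centred variables bounded by $b$ and has variance at most $\sigma^2$. Then $\mathbb E\max_k|Y_k|\lesssim(\sigma+b)\log(2m)$.
* **Contraction principle.** If $T\subset\mathbb R^M$ is bounded and $\psi$ is $L$-Lipschitz with $\psi(0)=0$, then $\mathbb E\sup_{y\in T}\sum_i\epsilon_i\psi(y_i)\le L\,\mathbb E\sup_{y\in T}\sum_i\epsilon_iy_i$.
* **Bounded differences.** If changing one sign changes $F(\epsilon_1,\dots,\epsilon_M)$ by at most $b$, then $\mathbb P(F>\mathbb EF+u)\le\exp(-2u^2/(b^2M))$ for $u>0$.

## 3 The inversion method for a hat function in rotated coordinates

Let $\bar\pi(x)=\prod_j4\min\{x_j,1-x_j\}$ be the normalized hat function. Let $\Phi^{-1}$ be the inverse distribution function of one factor, applied coordinate-wise. Note that $\Phi^{-1}(z)=\sqrt{z/2}$ for $z\le1/2$.

Recall that a digital $(t,m,s)$-net over $\mathbb F_2$ is generated by $m\times m$ matrices $C_1,\dots,C_s$. Whenever $\sum_jd_j\le m-t$, the first $d_j$ rows of the matrices $C_j$ are jointly linearly independent. Consequently, every dyadic box of volume at least $2^{t-m}$ contains exactly its share of the points [12].

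For one hat function and $N=2^m$, the algorithm of [11] is the rule in the next theorem. Rotating the hat function together with its nodes is equivalent to rotating the frame of the integrand.

**Theorem 1.** *Let $y_0,\dots,y_{N-1}$, $N=2^m$, be a digital $(t,m,s)$-net over $\mathbb F_2$, with $m$ large in terms of $s$ and $t$. For the hat function $\bar\pi$, the QMC rule with nodes $\Phi^{-1}(y_n)$ satisfies*
$$\bar D(\nu)\gtrapprox N^{-1+\frac{s-1}{4s}}\qquad\text{and}\qquad\bar e(\nu)\gtrapprox N^{-1+\frac{s-2}{4s}}.$$

The reason is that the square root spreads out the Fourier transform of a Walsh function. This follows from a bilinear estimate of a kind familiar from the study of digital functions (compare [15]).

**Lemma 1.** *Let $A\in\mathbb N$ and let $h:[0,1)\to[-1,1]$ be measurable. Assume that there are signs $\sigma_a$ with $h(y+a/A)=\sigma_ah(y)$ for $0\le y<1/A$ and $a=0,\dots,A-1$. Then, for fixed $\chi\in C_c^1((0,1))$ and all $\xi\neq0$,*
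$$\Big|\int_0^1\chi(z)h(z)\,\mathrm e\big(\xi\sqrt{z/2}\big)\,dz\Big|^2\lesssim\frac1A+\frac{A\log(2A)}{|\xi|}.$$

*Proof.* Put $z_a=y+a/A$. By the Cauchy–Schwarz inequality in $y$, the left-hand side is at most
$$\frac1A\sum_{a,a'}\Big|\int_0^{1/A}\chi(z_a)\chi(z_{a'})\,\mathrm e\big(\xi(\sqrt{z_a/2}-\sqrt{z_{a'}/2})\big)\,dy\Big|.$$
For $a=a'$ the integral is $O(1/A)$. For $a\ne a'$ the derivative of the phase is monotone and has modulus $\gtrsim|\xi||a-a'|/A$. Integration by parts then bounds the integral by $O(A/(|\xi||a-a'|))$. Summing gives the claim. ∎

*Proof of Theorem 1.* Put $R=N^{1/s}$ and $d=\lfloor m/s\rfloor+1$. Since $sd>m$, there are sets $I_j\subseteq\{1,\dots,d\}$, not all empty, such that the rows of the $C_j$ with indices in $I_j$ sum to zero. Let $\mathrm{wal}_j(z)$ be $-1$ raised to the sum of the binary digits of $z$ at the positions in $I_j$. Then
$$\prod_j\mathrm{wal}_j(y_{n,j})=1\quad\text{for all }n.$$
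The numbers $d_j=\max(I_j\cup\{0\})$ satisfy $d_j\le d$ and $\sum_jd_j>m-t$. Hence $R_j:=2^{d_j}\asymp R$ for every $j$.

Fix an integer $q$ with $s2^{1-q}\le8^{-s}/2$, and fix smooth functions $\chi,\eta$ with values in $[0,1]$ as follows. The function $\chi$ has compact support in $(0,1/2)$ and equals $1$ on $[1/8,1/4]$. The function $\eta$ has period one, vanishes near the integers, and equals $1$ on $[2^{-q},1-2^{-q}]$. Put
$$h_j(z)=\mathrm{wal}_j(z)\,\eta(R_jz),\qquad H_j(z)=\int_0^zh_j(y)\,dy.$$
The function $H_j$ vanishes at the multiples of $2/R_j$ and is bounded by $1/R_j$. Both $h_j$ and $R_jH_j$ therefore satisfy the hypothesis of Lemma 1 whenever $A\le R_j/2$ is a power of two. We take $A\asymp\sqrt R$.

For $0<x<1/2$ define
$$\phi_j(x)=\chi(2x^2)h_j(2x^2),\qquad\Psi_j(x)=\frac{\chi(2x^2)}{4x}H_j(2x^2),$$
and extend both functions by zero. Our test function is $\phi(x)=\prod_j\phi_j(x_j)$. By the net property,
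$$\frac1N\sum_n\phi(\Phi^{-1}(y_n))=\frac1N\sum_n\prod_j\chi(y_{n,j})\,\eta(R_jy_{n,j})\ge8^{-s}-s2^{1-q}\ge\frac{8^{-s}}2.$$
On the other hand, $\int\phi\,\bar\pi=\prod_j\int\chi h_j=O(R^{-s})$. Thus $\int\phi\,d\nu\gtrsim1$.

It remains to bound the profiles of $\phi$. Since $|\phi_j^{(k)}|\lesssim R^k$ and $\phi_j=\Psi_j'+O(1/R)$, we have, for fixed $k\in\mathbb N_0$,
$$\int(1+|\xi|)^{2k}|\hat\phi_j(\xi)|^2d\xi\lesssim R^{2k},\qquad|\hat\phi_j(\xi)|\lesssim|\xi||\hat\Psi_j(\xi)|+R^{-1}.\tag{6}$$
Substitute $z=2x^2$ in the Fourier integrals and apply Lemma 1. For $|\xi|\ge R$ this gives $|\hat\phi_j(\xi)|\lessapprox R^{-1/4}$. For $0<|\xi|\le R$ it gives $|\hat\Psi_j(\xi)|\lessapprox R^{-3/4}|\xi|^{-1/2}$. Together with (6),
$$\sup_\xi|\hat\phi_j(\xi)|\lessapprox R^{-1/4}.\tag{7}$$

Given $\theta$, relabel the coordinates so that $|\theta_1|\ge s^{-1/2}$. Plancherel's identity, (6) for $j=1$, and (7) for $j>1$ yield
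$$\|G_\theta\|_{L_2}+\|G_\theta'\|_{L_2}\lessapprox R^{s-(s-1)/4}.$$
The first assertion now follows from (5).

For the second assertion, (6) and $\|\Psi_2\|_{L_2}\lesssim1/R$ give
$$\int|\hat\phi_2(\tau\theta_2)|^2(1+|\tau|/R)^{-2}d\tau\lesssim|\theta_2|R^2\|\Psi_2\|_{L_2}^2+R^{-1}\lesssim1.$$
Using (7) for $j>2$, and then the Cauchy–Schwarz inequality and (6), we obtain
$$\|G_\theta\|_{C^1}\lessapprox R^{-(s-2)/4}\int(1+|\tau|)^s|\hat\phi_1(\tau\theta_1)\hat\phi_2(\tau\theta_2)|\,d\tau\lesssim R^{s-(s-2)/4}.$$
Now apply (4) and (2). ∎

## 4 Quasi-Monte Carlo sampling of hat function mixtures without inversion

Divide $[0,1)^s$ into $K^s$ cells $Q=(k+[0,1)^s)/K$. For $\iota\in\{0,1\}^s$, take the hat function of this grid with peak $(k+\iota)/K$, restrict it to $Q$, and normalize it to a probability density $\varphi_{Q,\iota}$. A non-negative function that is multilinear on each cell is a non-negative combination of the $\varphi_{Q,\iota}$.

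The minimum and the maximum of two independent uniform variables have densities $2(1-x)$ and $2x$. Hence $\varphi_{Q,\iota}$ is the image of the uniform distribution on $[0,1)^{2s}$ under the map $T_{Q,\iota}$ with components
$$T_{Q,\iota}(z)_j=\begin{cases}(k_j+\min\{z_j,z_{s+j}\})/K&\text{if }\iota_j=0,\\(k_j+\max\{z_j,z_{s+j}\})/K&\text{if }\iota_j=1.\end{cases}$$
This map is piecewise affine, so the preimage of a rotated interval is a union of polytopes.

**Theorem 2.** *Let $\bar\pi$ be a mixture of the hat functions of the uniform grid with $K^s$ cells. For every $N$ there is a QMC rule with $N$ nodes and*
$$\bar D(\nu)\lessapprox K^{(s-1)/2}N^{-1}.$$

The case $K=2$ gives $\bar D(\nu)\lessapprox N^{-1}$ for the hat function of Theorem 1.

For the proof we need a variant of the bound for polytopes of Colzani, Gigante and Travaglini [10, Theorem 4]. We include a proof, because we need uniformity in the normals, the shift and the number of points. Braces denote fractional parts.

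**Lemma 2.** *Let $V$ be a finite set of unit vectors in $\mathbb R^d$. There is a function $\Gamma\ge1$ on $[0,1]^d$ with $\int\Gamma\lessapprox1$, the constants depending only on $d$ and $|V|$, such that*
$$\big|\#\{0\le i<n:\{i\alpha+\sigma\}\in\Omega\}-n\operatorname{vol}(\Omega)\big|\le\Gamma(\alpha)$$
*for all $\alpha,\sigma\in[0,1]^d$, all $n\le N$, and all sets $\Omega=\{z\in[0,1)^d:v\cdot z\in I_v\text{ for }v\in V\}$ with intervals $I_v$.*

*Proof.* We may assume that $I_v\subseteq[-\sqrt d,\sqrt d]$. Given such an interval $I$, lengthen or shorten it by $1/N$ at both ends, and convolve its indicator function with the uniform density on $[-1/N,1/N]$. This gives continuous functions $0\le f_I^-\le\mathbb 1_I\le f_I^+\le1$ with
$$|\hat f_I^\pm(\tau)|\le b(\tau):=C(1+|\tau|)^{-1}(1+|\tau|/N)^{-1}.$$
The functions $f^\pm(z)=\prod_jf^\pm_{[0,1)}(z_j)\prod_vf^\pm_{I_v}(v\cdot z)$ enclose $\mathbb 1_\Omega$, and $\int(f^+-f^-)\lesssim1/N$. Fourier inversion of the factors $f^\pm_{I_v}$ shows that
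$$|\hat f^\pm(k)|\le\tilde b(k):=\int_{\mathbb R^V}\prod_{v\in V}b(\tau_v)\prod_{j=1}^db\Big(k_j-\sum_{v\in V}\tau_vv_j\Big)\,d\tau .$$
Both $\int b$ and $\sup_x\sum_{l\in\mathbb Z}b(l-x)$ are $O(\log N)$. Hence $\sum_{k\in\mathbb Z^d}\tilde b(k)\lesssim(\log N)^{d+|V|}$.

Sum the Fourier series of the periodizations of $f^\pm$ over the points $i\alpha+\sigma$. The required inequality follows with
$$\Gamma(\alpha)=C+\sum_{k\in\mathbb Z^d\setminus\{0\}}\tilde b(k)\min\{N,\operatorname{dist}(k\cdot\alpha,\mathbb Z)^{-1}\}.$$
Each minimum has integral $O(\log N)$ with respect to $\alpha$. ∎

The next statement allows a remainder, which we need in Section 5.

**Proposition 1.** *Let $f=\varphi+\rho$ on $[0,1)^s$. Assume that $\varphi\ge0$ is multilinear on each cell, that $\rho\ge0$ satisfies $\int_Q\rho\le C_0$ for each cell, and that $n=\int f$ is an integer with $1\le n\le N$. Then there are random points $x_0,\dots,x_{n-1}$ such that*
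$$\mathbb E\,D_U\Big(\sum_i\delta_{x_i}-f\,dx\Big)\lessapprox K^{(s-1)/2}\qquad\text{for every }U,$$
*with constants depending only on $s$ and $C_0$.*

*Proof.* Write $\varphi=\sum n_{Q,\iota}\varphi_{Q,\iota}$. After moving fractional parts into $\rho$ and increasing $C_0$ by $2^s$, we may assume that the $n_{Q,\iota}$ are integers. Then $\int\rho$ is an integer too.

Choose $\alpha$ and shifts $\sigma_{Q,\iota}$ independently and uniformly in $[0,1]^{2s}$. For the component $\varphi_{Q,\iota}$ use the points
$$T_{Q,\iota}(\{i\alpha+\sigma_{Q,\iota}\}),\qquad0\le i<n_{Q,\iota}.$$
All components share the same $\alpha$.

To sample $\rho$, order the cells so that consecutive cells share a face. Run through them and cut $\rho$ into successive portions of mass one, splitting the mass of a cell where necessary. Each portion lives on a run of consecutive cells, and each cell belongs to at most $C_0+2$ runs. Draw one point from each portion, independently.

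Let $\Delta=\sum_i\delta_{x_i}-f\,dx$ and fix $U$. Split $[0,1)^{2s}$ into $2^s$ parts according to which of the inequalities $z_j\le z_{s+j}$ hold. On each part, $T_{Q,\iota}(z)=(k+\Pi z)/K$ for a coordinate projection $\Pi$. So $T_{Q,\iota}^{-1}(UB)$ is a disjoint union of $2^s$ sets as in Lemma 2. The set $V$ consists of the unit normals of the hyperplanes $z_j=z_{s+j}$ and the columns of the $2^s$ matrices $\Pi^\top U$. It does not depend on $Q$, $\iota$ or $B$.

Fix $B$ and condition on $\alpha$. Then $\Delta(UB)$ is a sum of independent centred variables, one for each component and each portion, all bounded by $2^s\Gamma(\alpha)$. A variable vanishes unless the closure of its cell, or of its run, meets the boundary of $UB$. This boundary lies in $2s$ hyperplanes, so only $O(K^{s-1})$ variables contribute.

For each $j$, cut the real line into $n$ intervals, each of mass one under the image of $f\,dx$ by $x\mapsto(U^\top x)_j$. Every $B$ lies between an open and a closed box with endpoints among the cut points and $\pm\infty$, whose masses differ by at most $2s$. Hence $D_U(\Delta)$ exceeds a maximum over $O(N^{2s})$ fixed boxes by at most $2s$. Bernstein's maximal inequality gives
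$$\mathbb E[D_U(\Delta)\mid\alpha]\lesssim\Gamma(\alpha)K^{(s-1)/2}\log N.$$
Integration over $\alpha$ completes the proof. ∎

*Proof of Theorem 2.* Apply Proposition 1 with $\varphi=N\bar\pi$ and $\rho=0$. Integrate over $U$, and choose a realization for which $\bar D$ is at most its expectation. ∎

## 5 Quasi-Monte Carlo sampling of Hölder densities in rotated coordinates

**Theorem 3.** *Let $\bar\pi\in\mathcal H_\beta$ and $N\ge2$.*

1. *There is a QMC rule with $N$ nodes and $\bar D(\nu)\lessapprox N^{-1+\frac{s-1}{2(s+\beta)}}$.*
2. *There is a rule with at most $N$ nodes and positive weights of sum one for which $\bar D(\nu)\lessapprox N^{-1+\frac{\max\{0,\,s-1-2\beta\}}{2s}}$.*

Instead of interpolating $\bar\pi$, we approximate it from below. The remainder is then non-negative and can be sampled as well, so no bias is left.

**Lemma 3.** *For $\bar\pi\in\mathcal H_\beta$ there are functions $0\le\varphi_0\le\varphi_1\le\dots\le\bar\pi$ on $[0,1)^s$ such that $\varphi_l$ is affine on each dyadic cell of side $2^{-l}$ and $\bar\pi-\varphi_l\lesssim2^{-l\beta}$.*

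*Proof.* Let $p\ge0$ be the extension of $\bar\pi$. For a cell $Q$ of side $2^{-l}$, let $P_Q$ be the Taylor polynomial of $p$ at the centre of $Q$, of degree zero if $\beta\le1$ and of degree one otherwise. On the concentric cube $2Q$ of twice the side length we have $|p-P_Q|\le\varepsilon_l:=C2^{-l\beta}$.

Fix $\lambda$ with $(\lambda+1)2^{-\beta}\le\lambda-1$. Call $Q$ *active* if $P_Q\ge\lambda\varepsilon_l$ on $Q$. Put $\varphi_l=P_Q-\lambda\varepsilon_l$ on active cells and $\varphi_l=0$ elsewhere.

On an active cell $Q$ we have $(\lambda-1)\varepsilon_l\le p-\varphi_l\le(\lambda+1)\varepsilon_l$. On each of its children $Q'$,
$$P_{Q'}-\lambda\varepsilon_{l+1}\ge p-(\lambda+1)\varepsilon_{l+1}\ge p-(\lambda-1)\varepsilon_l\ge\varphi_l\ge0.$$
Hence $Q'$ is active, and the sequence $(\varphi_l)$ is increasing.

Now let $Q$ be inactive, and let $[c-r,c+r]$ be the range of $P_Q$ on its closure. Then $c-r\le\lambda\varepsilon_l$. Since $p\ge0$ on $2Q$, also $c-2r\ge-\varepsilon_l$. Thus $r\le(\lambda+1)\varepsilon_l$, and $p\le c+r+\varepsilon_l\le3(\lambda+1)\varepsilon_l$ on $Q$. ∎

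*Proof of Theorem 3.* As before, it suffices to construct random rules that satisfy the bounds in expectation for every $U$.

For the first part, take $K=2^l\asymp N^{1/(s+\beta)}$. Apply Proposition 1 with $\varphi=N\varphi_l$ and $\rho=N(\bar\pi-\varphi_l)$. This is permitted because $\int_Q\rho\lesssim NK^{-s-\beta}\lesssim1$. Division by $N$ gives the claim.

For the second part, let $2^{Ls}\le N<2^{(L+1)s}$ and $n=\lfloor N/(L+2)\rfloor$. Write $\bar\pi=\sum_{l=0}^{L+1}f_l$, where
$$f_0=\varphi_0,\qquad f_l=\varphi_l-\varphi_{l-1}\quad(1\le l\le L),\qquad f_{L+1}=\bar\pi-\varphi_L.$$
Then $0\le f_l\le b_l:=C2^{-l\beta}$. Let $m_l=\int f_l$, omit the terms with $m_l=0$, and put $n_l=\lceil nm_l/b_l\rceil\le n$.

Apply Proposition 1 to $n_lf_l/m_l$, and give the resulting points the weight $m_l/n_l\le b_l/n$. For $l\le L$ we use $K=2^l$ and $\rho=0$. For $l=L+1$ we use $K=2^{L+1}$ and $\varphi=0$; the mass of a cell is then at most $nK^{-s}+1\le2$. Altogether,
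$$\mathbb E\,D_U(\nu)\lessapprox\frac1n\sum_{l=0}^{L+1}2^{l((s-1)/2-\beta)}\lessapprox N^{-1}\max\big\{1,N^{(s-1-2\beta)/(2s)}\big\}.\qquad∎$$

**Remark 1.** Theorem 3 counts evaluations of the integrand only. The construction uses full knowledge of $\bar\pi$, and we do not track the dependence of the constants on $s$.

## 6 Lower bounds for equal and for arbitrary weights

Both exponents in Theorem 3 are optimal.

**Theorem 4.** *There is a density $\bar\pi_0\in\mathcal H_\beta$ for which the following holds for all sufficiently large $N$.*

1. *Every QMC rule with $N$ nodes has $\bar W(\nu)\gtrapprox N^{-1+\frac{s-1}{2(s+\beta)}}$.*
2. *Every rule with at most $N$ nodes and real weights has $\bar W(\nu)\gtrapprox N^{-1+\frac{\max\{0,\,s-1-2\beta\}}{2s}}$.*

The density $\bar\pi_0$ has zeros, but equal weights lose a power of $N$ without them too.

**Theorem 5.** *Let $\beta<s-1$ and $0<\delta<1$. There is a density $\bar\pi_1\in\mathcal H_\beta$ with $\|\bar\pi_1-1\|_{C^\beta}\le\delta$ such that, for all sufficiently large $N$, every QMC rule with $N$ nodes has*
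$$\bar W(\nu)\gtrapprox N^{-1+\frac{s-1-\beta}{2(s+\beta)}}.$$

This exponent is strictly larger than the one in Theorem 3(2), because $s-1-\beta>0$ and
$$s(s-1-\beta)-(s+\beta)(s-1-2\beta)=\beta+2\beta^2>0.$$
For $s=3$ and $\beta=1$, for instance, positive weights achieve $N^{-1}$, while equal weights cannot beat $N^{-7/8}$, up to logarithms.

In the proofs we hide random signs in bumps, each carrying a fraction of the mass of one node. Since numbers of nodes are integers, the signs can be read off from local errors modulo one. We first show that a measure with small $\bar W$ cannot carry that much information.

### 6.1 Reading signs modulo one

Put $r=1/(10\sqrt s)$. Fix a smooth probability density $\zeta$ supported in $\{|x|\le r\}$, and write $\zeta_R(x)=R^s\zeta(Rx)$.

Let $2\le K\le R$. Let $Q_1,\dots,Q_M\subseteq[0,1]^s$ be disjoint open cubes of side $1/K$, with centres $c_i$. Choose $v_i$ independently and uniformly from the balls $\{|v-c_i|\le r/K\}$. For an orthogonal matrix $U$ define
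$$\phi=\mathbb 1_{[-3r/K,\,3r/K]^s}*\zeta_R,\qquad\phi_i(x)=\phi(U^\top(x-v_i)).$$
Then $\phi_i$ is supported in $Q_i$ and equals $1$ on $\{|x-c_i|\le r/K\}$. The set $\{0<\phi<1\}$ has volume $O(K^{1-s}/R)$. Hence there is $C_1=C_1(s)\ge1$ such that
$$\mathbb P_v\big(0<\phi_i(x)<1\big)\le C_1K/R\qquad\text{for all }x,\ U,\ i.\tag{8}$$

Fix $a\in[1/16,1/8]$ and $a_0\in\mathbb R$. We say that a finite signed measure $\Delta$ on $[0,1]^s$ *encodes* $\epsilon\in\{\pm1\}^M$ if
$$\mathbb E_v\,\#\Big\{i:\int\phi_i\,d\Delta+a_0+a\epsilon_i\notin\mathbb Z\Big\}\le\frac M{20}\qquad\text{for every }U.$$

**Lemma 4.** *Let $M\ge1600$. For all $\epsilon$ outside a set of probability at most $\exp(-M/7200)$, every $\Delta$ that encodes $\epsilon$ satisfies*
$$\bar W(\Delta)\gtrsim\frac{M}{(\sqrt{K^sR}+R)(\log R)^s},$$
*with a constant depending only on $s$.*

*Proof.* We use that the Fourier transform of a cube decays quickly in most directions (compare [7]). Put
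$$\omega(\theta)=\prod_j\min\{R,|\theta_j|^{-1}\}.$$
On the part of the sphere where a given coordinate is largest in modulus, we may parametrize by the other coordinates. This shows that $\int\omega\,d\theta\lesssim(\log R)^{s-1}$.

We have $|\hat\phi(\xi)|\le|\hat\zeta(\xi/R)|\prod_j\min\{1,|\xi_j|^{-1}\}$ and
$$(1+|\tau|)\min\{1,|\tau\theta_j|^{-1}\}\le2(1+|\tau|/R)\min\{R,|\theta_j|^{-1}\}.$$
Since $\hat\zeta$ decays rapidly, $(1+|\tau|)^s|\hat\phi(\tau\theta)|\lesssim\omega(\theta)(1+|\tau|/R)^{-2}$. The profiles of $\phi$ therefore satisfy
$$\|G_\theta^{(k)}\|_\infty\lesssim\omega(\theta)R,\qquad\|G^{(k)}_\theta\|_{L_2}^2\lesssim\omega(\theta)^2R,\qquad k=0,1.\tag{9}$$

*Step 1: linear statistics.* Fix $U$ and put
$$Y_k(\theta,u)=\frac1{\omega(\theta)}\sum_{i=1}^M\epsilon_i\,G^{(k)}_\theta(u-U\theta\cdot v_i),\qquad Z=\sum_{k=0}^1\ \sup_{\theta,\ u\in J}|Y_k(\theta,u)|.$$
As functions of $(\epsilon_i,v_i)$, the terms of $Y_k(\theta,u)$ are independent and centred. By (9) they are bounded by $O(R)$. The balls containing the $v_i$ are disjoint, so (9) also gives
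$$\operatorname{Var}Y_k(\theta,u)\lesssim\frac{K^s}{\omega(\theta)^2}\int_{[0,1]^s}|G_\theta^{(k)}(u-U\theta\cdot v)|^2dv\lesssim K^sR.$$
The function $1/\omega(\theta)=\prod_j\max\{1/R,|\theta_j|\}$ is Lipschitz, and $M\le R^s$. Differentiating (3) shows that $Y_k$ is Lipschitz in $(\theta,u)$ with constant $R^{O(1)}$. Up to an error of one, each supremum is thus a maximum over $R^{O(1)}$ fixed pairs. Bernstein's maximal inequality yields
$$\mathbb E_{\epsilon,v}Z\le Z_0:=C(\sqrt{K^sR}+R)\log R.$$

Define $\|\Delta\|_U=\int W_{U\theta}(\Delta)\,\omega(\theta)\,d\theta$. Since $\phi_i(x)=\int G_\theta(U\theta\cdot(x-v_i))\,d\theta$, we have
$$\Big|\sum_i\epsilon_i\int\phi_i\,d\Delta\Big|\le Z\,\|\Delta\|_U.\tag{10}$$
Moreover,
$$\int\|\Delta\|_U\,dU=\bar W(\Delta)\int\omega\,d\theta.\tag{11}$$

*Step 2: periodic statistics.* Let $\psi(y)=\sin(2\pi a_0)-\sin(2\pi(y+a_0))$ and $\Lambda=M/(80\pi Z_0)$. Put
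$$S(\epsilon,U,v)=\sup_{\|\Delta\|_U<\Lambda}\ \sum_i\epsilon_i\,\psi\Big(\int\phi_i\,d\Delta\Big),\qquad F(\epsilon)=\mathbb E_{U,v}S+\Big|\sum_i\epsilon_i\Big|.$$
The function $S$ is lower semicontinuous in $(U,v)$, hence measurable. It is non-negative because $\Delta=0$ is admissible.

For fixed $U$ and $v$, the contraction principle and (10) give $\mathbb E_\epsilon S\le2\pi\Lambda\,\mathbb E_\epsilon Z$. Hence
$$\mathbb EF\le M/40+\sqrt M\le M/20.$$
Since $|\psi|\le2$, changing one sign changes $F$ by at most $6$. So $F(\epsilon)\le M/10$ outside a set of probability at most $\exp(-M/7200)$.

*Step 3: conclusion.* Suppose that $F(\epsilon)\le M/10$ and that $\Delta$ encodes $\epsilon$. The number $\epsilon_i\psi(y)-\epsilon_i\sin(2\pi a_0)$ equals $\sin(2\pi a)$ if $y+a_0+a\epsilon_i\in\mathbb Z$, and it is always at least $-1$. For every $U$ with $\|\Delta\|_U<\Lambda$ we therefore have
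$$\mathbb E_vS+\Big|\sum_i\epsilon_i\Big|\ge M\sin\frac\pi8-\frac{2M}{20}\ge\frac M4.$$
Since $F(\epsilon)\le M/10$, these $U$ form a set of measure at most $2/5$. By (11), $\bar W(\Delta)\int\omega\,d\theta\ge3\Lambda/5$, which is the assertion. ∎

### 6.2 The densities

For $j\ge1$ choose cubes $E_j$ of side $1/(8j^2)$ whose concentric doubles $2E_j$ are disjoint and lie in $[0,1/2]^s$. For a small $\gamma\in(0,1)$ put
$$K_j=\gamma\,2^{j/(s+\beta)},\qquad M_j=\lfloor K_j/(8j^2)\rfloor^s.$$
Place $M_j$ disjoint open cubes of side $1/K_j$ in $E_j$, with centres $c_{j,i}$. With independent uniform signs $\epsilon_{j,i}$, define
$$q(x)=\sum_{j\ge1}\sum_{i=1}^{M_j}(1+\epsilon_{j,i})\,2^{-j-4}\,\zeta_{K_j}(x-c_{j,i}).$$
The terms have disjoint supports, and $2^{-j}K_j^{s+\beta}=\gamma^{s+\beta}$. Hence $\|q\|_{C^\beta}\le C(s,\beta)\gamma^{s+\beta}$.

Let $\zeta_*$ be a smooth probability density supported in $(1/2,1)^s$, and put
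$$\bar\pi_b=b+q+\Big(1-b-\int q\Big)\zeta_*,\qquad b\in\{0,1\}.$$
Fix $\gamma$ so small that, for all signs, both functions belong to $\mathcal H_\beta$ and $\|\bar\pi_1-1\|_{C^\beta}\le\delta$. (For Theorem 4, take $\delta=1/2$.) Note that $\bar\pi_b=b+q$ on each $2E_j$.

*Proof of Theorems 4 and 5.* For each $N$ we apply Lemma 4 at most three times, each time to the cubes in one $E_j$. The parameters will depend neither on the signs nor on the rule, and $M$ will grow at least like a positive power of $N$. By the Borel–Cantelli lemma we can fix signs for which all these applications are valid for all large $N$. In each application $j\lesssim\log N$, so $K=K_j$ and $M=M_j$ satisfy $K^s\lessapprox M\le K^s$.

*Equal weights.* Let $2^j\le N<2^{j+1}$, so that $K\asymp N^{1/(s+\beta)}$ and $M\le N$. For a QMC rule and the density $\bar\pi_b$, put
$$\Delta=N\nu,\qquad a=2^{-j-4}N,\qquad a_0=a+Nb\int\phi.$$
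Since $\phi_i$ equals one on the support of the $i$-th bump and vanishes on all other bumps,
$$\int\phi_i\,d\Delta+a_0+a\epsilon_{j,i}=\sum_n\phi_i(x_n).$$
The right-hand side is an integer unless $0<\phi_i(x_n)<1$ for some node in $Q_i$. By (8), $\Delta$ encodes the signs provided that
$$C_1\frac KR\,\#\{n:x_n\in E_j\}\le\frac M{20}.\tag{12}$$

For $b=1$ take $R=20C_1KN/M$, so that (12) holds for every rule. We have $R\lessapprox K^{1+\beta}\le K^s$, because $\beta<s-1$. Lemma 4 gives
$$N\bar W(\nu)\gtrapprox\frac{K^s}{\sqrt{K^{s+1+\beta}}}=K^{(s-1-\beta)/2}.$$
This proves Theorem 5.

For $b=0$ take $R=20C_1K$. If $E_j$ contains at most $M$ nodes, then (12) holds, and Lemma 4 gives $N\bar W(\nu)\gtrapprox K^{(s-1)/2}$.

Otherwise, let $\chi$ be a translated and dilated copy of a fixed smooth function, with $\mathbb 1_{E_j}\le\chi\le\mathbb 1_{2E_j}$. Then $\int\chi\,d\Delta\ge M-2aM\ge3M/4$. By scaling, the profiles of $\chi$ have $C^1$-norm $O(j^2)$. So (4) gives the stronger bound $N\bar W(\nu)\gtrapprox K^s$. This proves Theorem 4(1).

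*Arbitrary weights.* Let $b=0$, and let $j$ be minimal with $M_j\ge20N$. Then $N^{1/s}\le K\lessapprox N^{1/s}$. Put
$$\Delta=2^j\nu,\qquad a=a_0=1/16,\qquad R=K.$$
If $Q_i$ contains no node, then $\int\phi_i\,d\Delta+a_0+a\epsilon_{j,i}=0$. At most $M/20$ cubes contain a node, so $\Delta$ encodes the signs. Since $2^j\asymp K^{s+\beta}$, Lemma 4 gives
$$\bar W(\nu)\gtrapprox K^{(s-1)/2-s-\beta}\gtrapprox N^{-1+(s-1-2\beta)/(2s)}.$$

It remains to show that $\bar W(\nu)\gtrsim1/N$. By uniform approximation, Lipschitz functions may be used in the definition of $W_\theta$. Take
$$g(u)=\min\big\{c/N,\ \min_n|u-\theta\cdot x_n|\big\}.$$
The rule applied to $g(\theta\cdot x)$ returns zero. The projections of $\bar\pi_0$ have uniformly bounded densities, so $\int g(\theta\cdot x)\bar\pi_0(x)\,dx\ge c/(2N)$ for a small fixed $c>0$. Hence $W_\theta(\nu)\gtrsim1/N$ for every $\theta$, and Theorem 4(2) follows. ∎

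**Remark 2.** The exponents do not depend on regarding the frame as random. Suppose instead that the rule is random and is judged by $\sup_U\mathbb E\,e_U(\nu)$. The proof of Theorem 3 bounds this quantity from above. Theorem 4 bounds it from below, since it is at least $\mathbb E\,\bar e(\nu)$.

**Remark 3.** For densities in $\mathcal H_\beta$ that are bounded away from zero, write the optimal order of QMC rules as $N^{-1+\kappa}$. Theorems 3 and 5 show that
$$\frac{\max\{0,\,s-1-\beta\}}{2(s+\beta)}\le\kappa\le\frac{s-1}{2(s+\beta)}.$$
We have not determined $\kappa$ for this subclass. Nor do we know whether the exponents in Theorem 1 are sharp.
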